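# Combining the TAP and Sessak–Monasson approximations for pairwise models with Gaussian couplings

Claude

*Autonomous unpublished manuscript*

The couplings of a pairwise model can be estimated from its means and correlations by inverting the Thouless–Anderson–Palmer (TAP) equations or by the formula of Sessak and Monasson (SM). On simulated spike trains, the average of the two has been found to do better than either. We ask what the right combination is, for large models with independent centered Gaussian couplings and exactly known moments.

For the Sherrington–Kirkpatrick model in a nonzero field, in Talagrand's replica-symmetric region, we compute the limiting error of every weighted average. The best weight on TAP is $x/(4-x)$, where $x<1$ is the de Almeida–Thouless parameter. The plain average beats SM exactly when $x>4/5$, and no weight removes more than a third of the squared error of SM.

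We then give a closed formula, built from the inverse of the entrywise square of the correlation matrix, whose total squared error tends to zero in the same region. For inverse temperature $\beta<1$ this error is at most $N^{-1+o(1)}$, whereas it is of order one for TAP, SM and all their averages. The same upper bound holds for heterogeneous variances and fields when the couplings are sufficiently weak.

## 1 Introduction

In recordings from many neurons, the means and pairwise correlations are often the only statistics that can be measured well. Fitting a pairwise model to them exactly is slow, so closed formulas for the couplings are widely used.

Roudi, Aurell and Hertz [1] compared such formulas across population sizes and time bins. TAP inversion and SM did best, together with a hybrid obtained by averaging them. The hybrid comes from [2], where its success was put down to luck. This leaves two questions. When does averaging help? And if each formula contains part of a correct expression, what is that expression?

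In this paper we answer both questions for independent Gaussian couplings, under the conditions of sec. 1.1. After reviewing earlier work, we describe a formula that gets right the term on which TAP and SM disagree. We then compute the errors of TAP, SM and their hybrids. Finally, we prove an approximation to the inverse correlation matrix that was left open in [9]. The proofs are in the Appendices.

### 1.1 The model

We consider spins $s_i=\pm1$, $i=1,\dots,N$, with distribution
$$p(s)\propto\exp\Big[\sum_i h_is_i+\sum_{i<j}J_{ij}s_is_j\Big].$$
We write $m_i=\langle s_i\rangle$, $C_{ij}=\langle s_is_j\rangle-m_im_j$ and $L_i=C_{ii}=1-m_i^2$.

The couplings $J_{ij}=J_{ji}$ are independent centered Gaussians with variances $S_{ij}\le M/N$. The fields are deterministic with $|h_i|\le M$, where $M$ is fixed. The matrix $S$ and all true or estimated coupling matrices have zero diagonal.

The Sherrington–Kirkpatrick (SK) model has $S_{ij}=\beta^2/N$ with $\beta>0$, and $h_i=h\ne0$. For it, with $z,z'$ independent standard Gaussians, define
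$$q=\mathbb E\tanh^2(h+\beta\sqrt q\,z),\qquad x=\beta^2\,\mathbb E\,\mathrm{sech}^4(h+\beta\sqrt q\,z).$$
Talagrand's replica-symmetric region [9,10] consists of the $(\beta,h)$ for which $x<1$ and, for all $q<q'\le1$,
$$\frac{\partial}{\partial t}\Big|_{t=1}\frac1t\,\mathbb E_z\log\mathbb E_{z'}\cosh^t\!\big(h+\beta\sqrt q\,z+\beta\sqrt{q'-q}\,z'\big)<\frac{\beta^2}{4}(q'^2-q^2).$$
It contains every $(\beta,h)$ with $\beta<1$ and $h\neq0$ [9].

We treat three cases, each with its own accuracy $\varepsilon$:

- **(I)** The SK model in Talagrand's region, with $\varepsilon=N^{-1/4}$.
- **(II)** The SK model with $\beta<1$, with $\varepsilon=N^{-1/2}$.
- **(III)** Any $S$ and $h$ as above with $\max_i\sum_jS_{ij}\le\beta^2$ for a fixed $\beta<1/4$, with $\varepsilon=N^{-1/2}$.

For vectors, matrices and tensors, $|A|^2$ is the sum of the squared entries. The operator norm is $\|A\|$, and $A\circ A'$ is the entrywise product. We write $X=\tilde O(a)$ if, for every $\gamma>0$, the probability that $|X|\le N^\gamma a$ tends to one.

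## 2 Review of earlier results

Naive mean-field theory estimates $J_{ij}$ by $-(C^{-1})_{ij}$. TAP inversion [3] solves
$$J^{\rm TAP}_{ij}+2m_im_j(J^{\rm TAP}_{ij})^2=-(C^{-1})_{ij},\tag{1}$$
taking the root that vanishes with the right side. The SM formula [4], in the form used in [1], is
$$J^{\rm SM}_{ij}=-(C^{-1})_{ij}+\frac14\log\frac{p_{++}p_{--}}{p_{+-}p_{-+}}-\frac{C_{ij}}{L_iL_j-C_{ij}^2},\tag{2}$$
where $p_{\pm\pm}$ is the joint distribution of $s_i$ and $s_j$. Later formulas use the Bethe approximation [6] or the adaptive TAP free energy [7,8]; see [5] for a review.

The closest rigorous results concern the Hessian of the TAP free energy,
$$\Gamma_{ii}=\frac1{L_i}+\sum_jS_{ij}L_j,\qquad\Gamma_{ij}=-J_{ij}-2S_{ij}m_im_j\quad(i\ne j).\tag{3}$$
Bounds of order one on $|\Gamma C-I|$ are known for the SK model at high temperature, in zero field [11] and in the fields produced by stochastic localization [12] (see also [13]). In case (I), Brennecke, Xu and Yau [9] proved that $\|C\|$ is bounded in probability, and left open whether $\|\Gamma C-I\|\to0$.

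TAP and SM differ from each other by a matrix whose norm $|\cdot|$ is of order one. To compare them we therefore need $C^{-1}$ with an error that vanishes in this norm.

Our proofs use the a priori estimates of [9]. The method of conditioning on one spin and expanding in its couplings follows [14] and [9].

## 3 The squared-correlation approximation (SC)

In the three cases above, Eqs. (1) and (2) reduce to
$$J^{\rm TAP}_{ij}=-(C^{-1})_{ij}-2m_im_j\big[(C^{-1})_{ij}\big]^2+\tilde O(N^{-3/2}),\tag{4a}$$
$$J^{\rm SM}_{ij}=-(C^{-1})_{ij}-2m_im_j\frac{C_{ij}^2}{L_i^2L_j^2}+\tilde O(N^{-3/2}),\tag{4b}$$
as shown in Appendix D. To correct naive mean-field theory, TAP inverts $C$ and then squares the entries, while SM squares them without inverting. The right order is to square first and then invert:
$$J^{\rm SC}_{ij}=-(C^{-1})_{ij}+2m_im_j\big[(C\circ C)^{-1}\big]_{ij}.\tag{5}$$
The matrix $C\circ C$ is positive definite whenever $C$ is, so Eq. (5) is always defined. It requires no knowledge of the variances $S_{ij}$. For the fields we use a measured reaction term, in the spirit of [3,7]:
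$$h^{\rm SC}_i=\tanh^{-1}m_i-\sum_jJ^{\rm SC}_{ij}m_j+\frac{m_i}{L_i}\sum_jJ^{\rm SC}_{ij}C_{ij}.\tag{6}$$

**Result 1.** *In cases (I)–(III),*
$$|J^{\rm SC}-J|=\tilde O(\varepsilon),\qquad\big|(h^{\rm SC}+J^{\rm SC}m)-(h+Jm)\big|=\tilde O(\varepsilon).$$
*In case (III), the model with these parameters also satisfies $D_{KL}(p\,\|\,p^{\rm SC})=\tilde O(1/N)$.*

The first norm sums over all $N(N-1)$ entries. In cases (II) and (III), the root-mean-square error of one coupling is thus at most $N^{-3/2+o(1)}$.

A term like the second one in Eq. (5) also arises formally if one differentiates the free energy of Opper and Winther [7] twice, letting its Lagrange multipliers vary with $m$. We have not seen it used to infer couplings, and our proof does not rely on that argument.

## 4 Assessment of the hybrid approximations

### 4.1 The errors of TAP and SM

Define
$$\xi_{ij}=\frac{C_{ij}}{L_iL_j}-J_{ij},\qquad V_{ij}=\frac1{L_j^2}\sum_{l\ne j}S_{il}C_{lj}^2.$$
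Here $\xi_{ij}$ is the part of the normalized correlation that passes through other spins, and $V_{ij}$ plays the role of its variance. Let $J^\lambda=\lambda J^{\rm TAP}+(1-\lambda)J^{\rm SM}$.

**Result 2.** *In cases (I)–(III), up to matrices of norm $|\cdot|=\tilde O(\varepsilon)$,*
$$J^{\rm SM}_{ij}-J_{ij}=-2m_im_jV_{ij},\tag{7a}$$
$$J^{\rm TAP}_{ij}-J_{ij}=2m_im_j\big(2J_{ij}\xi_{ij}+\xi_{ij}^2-V_{ij}\big).\tag{7b}$$
*The two errors are asymptotically orthogonal. For every fixed $\lambda$,*
$$|J^\lambda-J|^2=(1-\lambda)^2E_{\rm SM}+\lambda^2E_{\rm TAP}+\tilde O(\varepsilon),\tag{8}$$
*where*
$$E_{\rm SM}=4\sum_{i\ne j}m_i^2m_j^2V_{ij}^2,\qquad E_{\rm TAP}=2E_{\rm SM}+16\sum_{i\ne j}m_i^2m_j^2S_{ij}V_{ij}.$$
*In cases (I) and (II), in probability,*
$$|J^\lambda-J|^2\longrightarrow\frac{4\beta^4q^2x}{(1-x)^2}\Big[(1-\lambda)^2x+\lambda^2(4-2x)\Big].\tag{9}$$

The error of SM is a bias. Its leading term lowers the coupling between any two spins whose means have the same sign, as they do for sparsely firing neurons. The error of TAP is a fluctuation about zero.

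Since $E_{\rm TAP}\ge2E_{\rm SM}$, the leading term of Eq. (8) is at least $\frac23E_{\rm SM}$ for every $\lambda$. In the SK model the best weight is
$$\lambda^*=\frac{x}{4-x}<\frac13.$$
The bracket in Eq. (9) equals $x$ for SM, $4-2x$ for TAP, and $1-x/4$ for the plain average. In the limit, the plain average therefore always beats TAP, and it beats SM exactly when $x>4/5$. Both sides of this threshold occur for $\beta<1$, because $x\to\beta^2$ as $h\to0$.

### 4.2 The inverse correlation matrix

The same expansion answers the question left open in [9, Remark 1.3], in the whole region considered there.

**Result 3.** *In cases (I)–(III), $\|C^{-1}-\Gamma\|=\tilde O(\sqrt\varepsilon)$. In particular, $\|\Gamma C-I\|\to0$ in probability.*

## 5 Discussion

In the models studied here, averaging TAP and SM gains at most a constant factor. For the SK model, Eq. (5) gains a power of $N$ at the cost of one more matrix inversion.

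Eq. (7a) agrees with the observation in [2] that SM underestimates the couplings. Our results do not account for the success of the plain average on those data. There TAP overestimated the couplings, and the fitted $x$ did not exceed $0.65$, which is below our threshold. That success must come from features outside our limit, such as dependence between the couplings or the finite population size.

We have assumed exact moments and have not tested Eq. (5) on spike trains. Its behavior under sampling noise and for dependent couplings remains open.

# Appendices

## A Conditioning on one spin

Put $\eta=N^{-1/2}\le\varepsilon$. Let $C^{(n)}$ be the tensor of $n$th cumulants, and let $T=C^{(3)}$. For a symmetric 3-tensor $\kappa$, we write $\kappa(t)$ for its contraction with a vector $t$, and $\kappa[A]$ for its contraction with a matrix $A$. Also $\|X\|_p=(\mathbb E|X|^p)^{1/p}$, where $\mathbb E$ averages over the couplings.

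**Exact identities.** Fix a spin $i$, which we suppress in the notation. Set
$$g=(J_{ij})_{j\ne i},\qquad\Sigma=\mathrm{diag}(S_{ij})_{j\ne i},\qquad H=gg^{\sf T}-\Sigma.$$
Let $F(g)$ be the log partition function of the other spins in the fields $h_j+g_j$, and let $\mu,B,\kappa$ be its first three derivatives. A subscript $\pm$ means evaluation at $\pm g$, which is conditioning on $s_i=\pm1$. A bar means an average over $g$ alone, so barred quantities are independent of $g$. We pad with zeros at index $i$ when comparing with the full system.

Let $\psi,b,D$ be the odd parts of $F,\mu,B$; for example, $b=(\mu_+-\mu_-)/2$. Set
$$p_\pm=\tfrac12(1\pm m_i),\qquad W=p_+B_++p_-B_-,\qquad u=e_i+b.$$
Then $m_i=\tanh(h_i+\psi)$. Given $s_i=\pm1$, the vector $s-m-(s_i-m_i)u$ has mean zero and cumulants $B_\pm,\kappa_\pm$. Hence
$$C=W+L_iuu^{\sf T},\qquad T=\sum_\pm p_\pm\kappa_\pm+L_i\,\mathrm{sym}(u\otimes D)-2m_iL_iu^{\otimes3},\tag{A-1}$$
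where sym sums over the three positions of $u$. With $a=W^{-1}b$, direct multiplication gives
$$C^{-1}e_i=(L_i^{-1}+a\cdot b)\,e_i-a,\tag{A-2}$$
$$T(C^{-1}e_i)+2m_iuu^{\sf T}=D-\sum_\pm p_\pm\kappa_\pm(a)-L_i\big[u(Da)^{\sf T}+(Da)u^{\sf T}\big].\tag{A-3}$$
Since $W$ is a Schur complement of $C$, we have $\|W^{-1}\|\le\|C^{-1}\|$.

**Error terms.** From now on, $\tilde O$ bounds hold simultaneously for all indices, and their arguments may be random. For a family $X_i$ we write $X=\mathcal R(\alpha)$ if
$$X_i=\tilde O(\alpha)\quad\text{and}\quad\Big(\frac1N\sum_i|X_i|^2\Big)^{1/2}=\tilde O(\varepsilon\alpha).$$
Thus $\tilde O(\alpha)\mathcal R(\alpha')=\mathcal R(\alpha\alpha')$, and a term $\tilde O(\varepsilon\alpha)$ is $\mathcal R(\alpha)$. A matrix whose rows are $\mathcal R(\eta)$ is $\tilde O(\varepsilon)$.

**Gaussian inequalities.** Let $\mathcal N=g\cdot\nabla-\sum_jS_{ij}\partial_j^2$. It multiplies the Hermite component of degree $n$ by $n$. For smooth $f(g)$ with values in a Euclidean space, let $f_{\ge n}$ be the sum of its components of degree at least $n$. For $p\ge2$,
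$$\|f_{\ge n}\|_p\le c\,\eta^n\|\nabla^nf\|_p\quad(n\ge1),\qquad\|\mathcal Nf_{\ge n}\|_p\le c\,\eta^n\|\nabla^nf\|_p\quad(n\ge2),\tag{A-4}$$
with $c=c(p,n,M)$. The first bound is the $L^p$ Poincaré inequality applied $n$ times. The second also uses Meyer's inequality, $\|\mathcal Nf\|_p\le c(\eta\|\nabla f\|_p+\eta^2\|\nabla^2f\|_p)$; see [17, Ch. 1].

By hypercontractivity, a polynomial in $g$ of bounded degree, with coefficients independent of $g$, is $\tilde O$ of its root mean square over $g$. In particular, for linear maps $A$ independent of $g$,
$$Ag=\tilde O(\eta|A|),\qquad A[H]=\tilde O(\eta^2|A|).\tag{A-5}$$

## B A priori bounds

In this Appendix we show that, in all three cases,
$$\|C\|,\ \|C^{-1}\|,\ \|\bar B^{-1}\|=\tilde O(1),\tag{B-1}$$
$$\|C^{(2)}\|_p\le N^{1/2+o(1)},\qquad\|C^{(4)}\|_p\le N^{1+o(1)}\quad\text{for each }p,\tag{B-2}$$
$$\|C^{(3)}\|_2\le N^{1/2+o(1)},\qquad\|C^{(4)}\|_2\le\varepsilon N^{1+o(1)}.\tag{B-3}$$
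Eqs. (B-2) and (B-3) also hold, uniformly, after conditioning on any one spin. Below, $s^1,s^2,\dots$ are independent samples from $p$.

**Quoted results.** In cases (I) and (II) we use four statements from [9]. The first two rest on [10].

1. $\mathbb E\langle\exp[N(s^1\cdot s^2/N-q)^2/c]\rangle\le2$ for some constant $c$ (Theorem 2.1).
2. The joint moments of the variables $\eta\,(s^k-m)\cdot(s^l-m)$, $k<l$, converge to those of independent centered Gaussians of variance $x/[\beta^2(1-x)]$ (Theorem 2.2).
3. $\|C\|$ is bounded in probability (Theorem 1.4).
4. $\mathbb E|C^{(n)}|^2\le cN^{(n-1)/2}$ for $n=3,4$ (Lemma 2.3). This holds locally uniformly in the parameters and allows i.i.d. Gaussian fields, so it covers conditioning on one spin.

Statement 4 gives Eq. (B-3) in case (I).

In case (III), for any $\gamma>0$, we have $\|J\|\le2\beta+\gamma$ outside an event of exponentially small probability [16]. The spectrum of $J$ then has width at most $1-c_0$ for a constant $c_0>0$. By [15], for every choice of fields,
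$$\mathrm{Var}f\le c_0^{-1}\sum_j\langle(\partial_jf)^2\rangle\quad\text{for multilinear }f(s).\tag{B-4}$$
So $\|C\|\le c_0^{-1}$ for all fields, which makes linear functions of $s$ sub-Gaussian.

In all three cases, therefore, $Y=(s^1-s^2)\cdot(s^3-s^4)$ satisfies $\mathbb E\langle Y^{2k}\rangle\le c_kN^k$ for every $k$.

**Smallest eigenvalues.** Choose a constant $c$ such that $A=J+cI$ is positive definite outside an event of probability $e^{-N}$. Let $y=As+A^{1/2}z$, with $z$ a standard Gaussian vector. Given $y$, the spins are independent with fields $h+y$. Since $\mathrm{sech}^2t\ge e^{-2|t|}$, Jensen's inequality gives
$$\lambda_{\min}(C)\ge\min_j\exp\big[-2\big(|h_j|+c+\sqrt c+\langle|(Js)_j|\rangle\big)\big].$$

Summing over $s_j$ reweights the system without spin $j$ by $\cosh(h_j+(Js)_j)\ge1$. That system is independent of row $j$ of $J$. Hence $\mathbb E\langle e^{(Js)_j^2/4M}\rangle$ is bounded, and $\max_j\langle|(Js)_j|\rangle\le c'\sqrt{\log N}$ with probability $1-O(N^{-3})$. With the same probability, $\lambda_{\min}(C)\ge N^{-\gamma}$.

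This also applies to $B(g)$, whose fields are bounded by $M+1$ outside a negligible event. By Markov's inequality and a union bound, with probability tending to one, for every $i$ the bound $B(g)\succeq N^{-\gamma}I$ holds on a set of $g$ of measure at least $1/2$. Thus $\bar B\succeq\frac12N^{-\gamma}I$, which completes Eq. (B-1).

**Conditioning on several spins.** We prove Eq. (B-2) uniformly under conditioning on $s_I=\tau$, for $|I|\le\ell_0\log N$ with any fixed $\ell_0$.

Write $p(s_I=\tau)=Z_\tau/\sum_{\tau'}Z_{\tau'}$. Here $Z_\tau$ is the average, in the system without $I$, of the exponential of the terms involving $I$. For each configuration, the sum of these terms is Gaussian, with absolute mean and variance at most $M|I|$. By Jensen's inequality, $\mathbb EZ_\tau^{\pm2}\le e^{4M|I|}$. Hence
$$\mathbb E\,p(s_I=\tau)^{-1}\le(2e^{4M})^{|I|},$$
which is a fixed power of $N$. Also,
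$$\langle Y^4\rangle_{I,\tau}\le\big(p(s_I=\tau)^{-4}\langle Y^{4k}\rangle\big)^{1/k}.$$
Given $\gamma,d>0$, take $k$ large. Markov's inequality then shows that $\langle Y^4\rangle_{I,\tau}\le N^{2+\gamma}$ with probability $1-O(N^{-d})$.

For any spin distribution and even $n$, Jensen's inequality gives $|\langle(s-m)^{\otimes n}\rangle|^2\le\langle Y^n\rangle$. Moreover $|C^{(4)}|\le|\langle(s-m)^{\otimes4}\rangle|+3|C^{(2)}|^2$. All these quantities are deterministically bounded by powers of $N$, so Eq. (B-2) follows.

Since $b$ is odd, $b=b_{\ge1}$. Eq. (A-4) therefore gives, in each of these conditioned systems,
$$\|u\|_p\le N^{o(1)}\quad\text{for each }p.\tag{B-5}$$

**Eq. (B-3) in cases (II) and (III).** Let $\rho_n(\ell)$ be the largest value of $\|C^{(n)}_{j\cdots}\|_2$, over all slices $j$ and all conditionings on at most $\ell$ spins. Differentiating $m_i=\tanh(h_i+\psi)$ with respect to the fields gives
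$$|C^{(3)}_{i\cdot\cdot}|\le|\nabla_h^2\psi|+|u|^2,\qquad|C^{(4)}_{i\cdots}|\le|\nabla_h^3\psi|+3|u||\nabla_h^2\psi|+2|u|^3.$$

The tensor $\nabla_h^{n-1}\psi$ is odd in $g$, so it has mean zero. Its derivative in $g_j$ is the average of the $j$th slices of the $n$th cumulants given $s_i=\pm1$. The Gaussian Poincaré inequality and $\sum_jS_{ij}\le\beta^2$ give $\|\nabla_h^{n-1}\psi\|_2\le\beta\rho_n(\ell+1)$. With Eq. (B-5), for $\ell=O(\log N)$,
$$\rho_3(\ell)\le\beta\rho_3(\ell+1)+N^{o(1)},$$
$$\rho_4(\ell)\le\beta\rho_4(\ell+1)+N^{o(1)}\big(1+\rho_3(\ell+1)\big).$$
Here $\beta<1$ and $\rho_3,\rho_4\le cN^{3/2}$. Iterating a large multiple of $\log N$ times gives first $\rho_3\le N^{o(1)}$ and then $\rho_4\le N^{o(1)}$. Summing the squares over slices gives Eq. (B-3).

## C The inverse correlation matrix to order $1/N$

Define
$$U_{jl}=\bar B_{jl}/\bar B_{jj},\qquad k=Ug,\qquad\bar V_j=\sum_{l\ne j}S_{il}U_{jl}^2,$$
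$$w_j=k_j^2-\bar V_j,\qquad\zeta_j=w_j-S_{ij}.$$
By Eq. (A-2), $r=a-g$ is row $i$ of the error of naive mean-field theory. We show that
$$r=2m_i\,\bar\mu\circ w+\mathcal R(\eta).\tag{C-1}$$

**Step 1: expansion in $g$.** Eqs. (A-4), (B-2) and (B-3) give
$$\begin{aligned}\mu&=\bar\mu+\bar Bg+\tfrac12\bar\kappa[H]+\mathcal R(\eta),&\quad\mathcal N\mu&=\bar Bg+\bar\kappa[H]+\mathcal R(\eta),\\ B&=\bar B+\bar\kappa(g)+\mathcal R(1),&\mathcal NB&=\bar\kappa(g)+\mathcal R(1),\\ \kappa&=\bar\kappa+\mathcal R(1/\eta),\end{aligned}\tag{C-2}$$
and the same at $-g$. In particular, $b=\bar Bg+\mathcal R(\eta)$ and $D=\bar\kappa(g)+\mathcal R(1)$.

By Eqs. (A-1), (A-5) and (B-5), $T-\bar\kappa=\mathcal R(1/\eta)+\tilde O(\eta|\bar\kappa|)$. Since $T=\tilde O(1/\eta)$, we get $\bar\kappa=\tilde O(1/\eta)$. Therefore $\bar\kappa(g)=\tilde O(1)$, $\bar\kappa[H]=\tilde O(\eta)$, and
$$T-\bar\kappa=\mathcal R(1/\eta),\qquad|B_\pm-\bar B|,\ |C-\bar B|=\tilde O(1).\tag{C-3}$$

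With Eq. (B-1), the operator norms of $\bar B$, $B_\pm$ and $U$ are $\tilde O(1)$. It follows that every entry of $g$, $k$, $\bar Bg$, $b$ and $\mu_\pm-\bar\mu$ is $\tilde O(\eta)$. So are $m_j-\bar\mu_j$ and $C_{ij}=L_ib_j$ for $j\ne i$.

The vector $\zeta$ is the diagonal of $UHU^{\sf T}$. By Eq. (A-5), for linear maps $A$ independent of $g$,
$$A\zeta=\tilde O(\eta^2|A|).\tag{C-4}$$
In particular, the entries of $\zeta$ and $w$ are $\tilde O(\eta^2)$.

**Step 2: using $s_j^2=1$.** Differentiating the identity $\partial_j^2F=1-\mu_j^2$ gives
$$\mathcal N\mu=B\,(g+2\Sigma\mu),\qquad\mathcal NB=\kappa(g+2\Sigma\mu)+2B\Sigma B.$$
Put $v=2\Sigma\bar\mu=\tilde O(\eta)$. We have $\Sigma(\mu_\pm-\bar\mu)=\tilde O(\eta^2)$ and $B_\pm\Sigma B_\pm=\tilde O(\eta)$. Comparison with Eq. (C-2) yields
$$B_\pm(g\pm v)=b\pm\bar\kappa[H]+\mathcal R(\eta),\qquad\kappa_\pm(g\pm v)=D+\mathcal R(1).\tag{C-5}$$
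The first equation shows that $B_\pm g-b=\tilde O(\eta)$. Hence $r=W^{-1}(b-Wg)$, $Dg$ and $Da$ are all $\tilde O(\eta)$.

**Step 3: a first estimate of the third cumulant.** Define
$$\Theta=-2\sum_j\frac{m_j}{C_{jj}^2}(Ce_j)^{\otimes3},\qquad\bar\Theta=-2\sum_{j\ne i}\frac{\bar\mu_j}{\bar B_{jj}^2}(\bar Be_j)^{\otimes3},$$
and set
$$\mathcal E=T-\Theta,\qquad\bar{\mathcal E}=\bar\kappa-\bar\Theta,\qquad\omega=\eta|\mathcal E|,\qquad\omega_i=\eta|\bar{\mathcal E}|.$$

If a matrix $X$ has columns $x_j$, then
$$\Big|\sum_jx_j\otimes y_j\otimes z_j\Big|^2\le\|X\|^2\sum_j|y_j|^2|z_j|^2.$$
Replacing the factors of $\Theta$ one at a time and using Eq. (C-3), we find $\Theta-\bar\Theta=\tilde O(1)$. Thus
$$\omega_i\le\omega+\mathcal R(1).\tag{C-6}$$

Because $Ce_i=L_iu$, the left side of Eq. (A-3) is $\mathcal E(C^{-1}e_i)$. Inserting $a=g+r$ and the second of Eqs. (C-5) gives
$$\mathcal E(C^{-1}e_i)=-\bar\kappa(r-m_iv)+\mathcal R(1).\tag{C-7}$$
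Also, $\omega$ is at most $\|C\|$ times the root mean square over $i$ of the left side.

For symmetric $A$ with $|A|=1$, the variance of $(s-m)^{\sf T}A(s-m)$ is at most $2\|C\|^2+|C^{(4)}|=\tilde O(\varepsilon N)$. By the Cauchy–Schwarz inequality, $\sup_{|t|=1}|T(t)|=\tilde O(\sqrt{\varepsilon N})$. By Eq. (C-3) we may replace $\bar\kappa$ by $T$ in Eq. (C-7). This gives
$$\omega=\tilde O(\sqrt\varepsilon).\tag{C-8}$$

**Step 4: improving the estimate.** Put $y=2\bar\mu\circ\zeta$, so that $v+y=2\bar\mu\circ w$. By definition,
$$\bar\Theta[H]=-\bar By,\qquad\bar\Theta(t)=-2\bar B\,\mathrm{diag}\big(\bar\mu_j\bar B_{jj}^{-2}(\bar Bt)_j\big)\bar B.$$
Hence $|\bar\Theta(t)|\le\tilde O(1)|t|$ for all $t$, and $\|\bar\Theta(g)\|=\tilde O(\eta)$. Applying Eq. (A-5) to $\bar{\mathcal E}$, we obtain
$$\|B_\pm-\bar B\|\le\tilde O(\omega_i)+\mathcal R(1),\qquad\bar\kappa[H]=-\bar By+\tilde O(\eta\omega_i).\tag{C-9}$$
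The first of Eqs. (C-5) now reads $B_\pm g=b\mp W(v+y)+\tilde O(\eta\omega_i)+\mathcal R(\eta)$. Averaging with weights $p_\pm$ and multiplying by $W^{-1}$ gives
$$r=m_i(v+y)+\tilde O(\eta\omega_i)+\mathcal R(\eta).\tag{C-10}$$

Return to Eq. (C-7) and write $\bar\kappa=\bar\Theta+\bar{\mathcal E}$. By Eqs. (C-6) and (C-8), $\omega_i=\tilde O(1)$ and $\omega_i^2=\mathcal R(1)$. There are three contributions:

- $\bar\Theta(r-m_iv)=\tilde O(\eta)$.
- $\bar{\mathcal E}(y)=\tilde O(\eta\omega_i)$, by Eq. (C-4).
- $\bar{\mathcal E}$ applied to the error in Eq. (C-10) is $\tilde O(\omega_i^2)+\mathcal R(1)$.

Each is $\mathcal R(1)$. Hence $\omega=\tilde O(\varepsilon)$, and then $\omega_i=\mathcal R(1)$. Eq. (C-10) becomes Eq. (C-1), and Eq. (C-9) becomes
$$\|B_\pm-\bar B\|=\mathcal R(1).\tag{C-11}$$

## D Derivation of Results 1–3

**The couplings in Result 1.** Let $Q=C\circ C$. By Eq. (A-1),
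$$Q=G+L_i^2(u\circ u)(u\circ u)^{\sf T},\qquad G=W\circ W+2L_i\,W\circ bb^{\sf T}.$$
As in Eq. (A-2), the off-diagonal part of $-Q^{-1}e_i$ is $G^{-1}(b\circ b)$. The Schur product theorem gives $G\succeq\lambda_{\min}(W)^2I$.

The Cauchy–Schwarz inequality, applied row by row, gives
$$|(A\circ A')t|\le|A|\,\|A'\|\max_j|t_j|.\tag{D-1}$$
With Eq. (C-3), this shows that $Gw=(\bar B\circ\bar B)w+\tilde O(\eta^2)$.

Let $Q^o$ and $\bar Q^o$ be the off-diagonal parts of $Q$ and $\bar B\circ\bar B$. The definition of $w$ gives the exact identity
$$(\bar B\circ\bar B)\,w=(\bar Bg)\circ(\bar Bg)+\bar Q^o\zeta.$$
The first term on the right is $b\circ b+\tilde O(\eta^2)$. The second is $\tilde O(\eta^2)$ by Eq. (C-4), because
$$|\bar Q^o|^2\le8\sum_{j\ne l}C_{jl}^4+8|C-\bar B|^4=\tilde O(1).$$
Hence $G^{-1}(b\circ b)=w+\tilde O(\eta^2)$.

Replacing $\bar\mu$ by $m$ in Eq. (C-1) costs $\tilde O(\eta^2)$. Row $i$ of $J^{\rm SC}-J$ is therefore $\mathcal R(\eta)$, and $|J^{\rm SC}-J|=\tilde O(\varepsilon)$.

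**The fields in Result 1.** The degree-three component of $F$ is $\tilde O(\eta^3|\bar\kappa|)=\tilde O(\eta^2)$. Both $F_{\ge4}$ and $\mathcal NF_{\ge4}$ are $\tilde O(\eta^2)$, by Eqs. (A-4) and (B-2). Taking odd parts gives $\psi=\mathcal N\psi+\tilde O(\eta^2)$.

The odd part of $\mathcal NF=g\cdot\mu-\sum_jS_{ij}(1-\mu_j^2)$ is
$$\mathcal N\psi=g\cdot(m-m_ib)+b\cdot\Sigma(\mu_++\mu_-).$$
The last term equals $v\cdot\bar Bg+\tilde O(\eta^2)$, which is $\tilde O(\eta^2)$ by Eq. (A-5). So the true parameters satisfy Eq. (6) up to $\tilde O(\eta^2)$ at each site.

Put $\Delta=J^{\rm SC}-J$ and $d=h^{\rm SC}-h+\Delta m$. Then $d_i=m_i\sum_j\Delta_{ij}b_j+\tilde O(\eta^2)$, and so $d=\tilde O(\varepsilon)$.

**The divergence in case (III).** Let $p_t\propto p\,e^{tf}$, where
$$f=\tfrac12(s-m)^{\sf T}\Delta(s-m)+d\cdot(s-m),$$
so that $p_1=p^{\rm SC}$. Since $\|\Delta\|\to0$, Eq. (B-4) holds for every $p_t$, $0\le t\le1$, with $c_0/2$ in place of $c_0$. If $m(t)$ is the mean of $p_t$, it gives
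$$\mathrm{Var}_tf\le c\,(|\Delta|^2+|d|^2)\big(1+|m(t)-m|^2\big),\qquad|m'(t)|^2\le c\,\mathrm{Var}_tf.$$
Hence $|m(t)-m|\le1$ throughout, with probability tending to one. Therefore
$$D_{KL}(p\,\|\,p^{\rm SC})=\int_0^1(1-t)\,\mathrm{Var}_tf\,dt=\tilde O(1/N).$$

**Eqs. (4) and (7).** The entries of $a=g+r$ are $\tilde O(\eta)$. So Eq. (1) has a real root, and expanding it gives Eq. (4a).

In Eq. (2), $4p_{\sigma\sigma'}=(1+\sigma m_i)(1+\sigma'm_j)+\sigma\sigma'C_{ij}$, and $(1\pm m_i)^{-1}=\tilde O(1)$ by Eq. (B-1). With $K_{ij}=C_{ij}/(L_iL_j)$, the logarithmic term is $K_{ij}-2m_im_jK_{ij}^2+\tilde O(\eta^3)$. The subtracted term is $K_{ij}+\tilde O(\eta^3)$. This gives Eq. (4b).

Now $K_{ij}=b_j/L_j$. By Eqs. (C-2), (C-3) and (D-1), the following hold as vectors indexed by $j\ne i$, with errors of norm $\tilde O(\eta^2)$:
$$a_j^2\approx g_j^2,\qquad K_{ij}^2\approx k_j^2,\qquad V_{ij}\approx\bar V_j.\tag{D-2}$$
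Combining these with Eqs. (C-1) and (4), row $i$ of $J^\lambda-J$ is
$$2m_i\,\bar\mu\circ t+\mathcal R(\eta),\qquad t_j=\lambda(k_j^2-g_j^2-\bar V_j)-(1-\lambda)\bar V_j.\tag{D-3}$$
Taking $\lambda=0$ and $\lambda=1$, and using Eq. (D-2) again, gives Eqs. (7).

**Eq. (8).** Under the average over $g$, the variables $g_j$ and $k_j-g_j$ are independent centered Gaussians with variances $S_{ij}$ and $\bar V_j$. So $P=\sum_j\bar\mu_j^2t_j^2$ has average
$$\bar P=\sum_j\bar\mu_j^2\Big[\lambda^2\big(4S_{ij}\bar V_j+2\bar V_j^2\big)+(1-\lambda)^2\bar V_j^2\Big].$$
With $t'_j=\bar\mu_j^2t_j$, its gradient is $4\lambda[U^{\sf T}(t'\circ k)-t'\circ g]$, whose root mean square over $g$ is $\tilde O(\eta^2)$. The Poincaré inequality and hypercontractivity give $P=\bar P+\tilde O(\eta^3)$.

Replacing $\bar\mu_j$ and $\bar V_j$ by $m_j$ and $V_{ij}$ in $\bar P$ also costs $\tilde O(\eta^3)$. By Eq. (D-3), $|J^\lambda-J|^2=\sum_i4m_i^2P+\tilde O(\varepsilon)$, and Eq. (8) follows.

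**Eq. (9).** In the SK model, Eqs. (A-5) and (C-3) give
$$\frac1{L_i^2}\sum_{l\ne i}C_{li}^2=|b|^2=|\bar Bg|^2+\tilde O(\eta)=\frac{\beta^2}N|C|^2+\tilde O(\eta).$$
Since $|C|^2=\langle[(s^1-m)\cdot(s^2-m)]^2\rangle$, statement 2 of Appendix B gives the first two moments of $\beta^2|C|^2/N$, and shows that it converges to $x/(1-x)$. Hence $NV_{ij}\to\beta^2x/(1-x)$, uniformly in $i\neq j$. Statement 1 gives $|m|^2/N=q+\tilde O(\eta)$. Substitution in Eq. (8) gives Eq. (9).

**Result 3.** On the diagonal, Eqs. (A-2), (A-5) and (C-3) give
$$(C^{-1})_{ii}=L_i^{-1}+g\cdot\bar Bg+\tilde O(\eta)=\Gamma_{ii}+\tilde O(\eta).$$
Let $Z$ be the matrix whose $i$th row is the vector $\zeta$ belonging to spin $i$. By Eq. (C-1), the off-diagonal part of $\Gamma-C^{-1}$ is the matrix $(2m_im_jZ_{ij})$, up to $\tilde O(\varepsilon)$. It remains to bound $\|Z\|$.

With $L=\mathrm{diag}(L_j)$, Eq. (D-2) gives
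$$Z=L^{-2}Q^oL^{-2}-S-SQ^oL^{-2}+\tilde O(\eta).$$
Let $\bar Z$ be the same expression on the indices other than $i$, with $\bar B$ in place of $C$. It is independent of $g$.

Removing index $i$ and changing the diagonal factors costs $\tilde O(\eta)$, because the rows of $Q^o$ and $S$ are $\tilde O(\eta)$. On the remaining indices, Eq. (C-11) gives
$$|Q^o-\bar Q^o|\le|C-\bar B|\,\max_{j\ne l}|C_{jl}+\bar B_{jl}|=\mathcal R(1).$$
So $Z-\bar Z=\mathcal R(1)$ and $\bar Z=\tilde O(1)$. By Eq. (C-4),
$$Z\zeta=\bar Z\zeta+\mathcal R(\eta)=\mathcal R(\eta).$$
This vector is column $i$ of $ZZ^{\sf T}$. Hence $\|Z\|^2\le|ZZ^{\sf T}|=\tilde O(\varepsilon)$, which proves the first claim of Result 3. The second follows from Eq. (B-1). The matrix used in [9] differs from $\Gamma$ only by a diagonal with entries $\tilde O(\eta)$, so the conclusion holds for it too.
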